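# On the Critical Power of α-Posteriors and Their Variational Approximations under Misspecification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when tempering makes Bayesian inference consistent under misspecification. For an arbitrary dominated i.i.d. model, we give a necessary and sufficient condition for the α-posterior to concentrate at the pseudo-true density under every prior with Kullback-Leibler (KL) support. The condition involves a single observation and concerns the weak limits of the α-th powers of the model densities. It requires no entropy, convexity or moment assumption when $\alpha<1$, and one moment bound when $\alpha\ge1$. The powers that satisfy it form an interval, and the interval is the same for mean-field variational approximations. For a given prior and a well-separated pseudo-true density, consistency holds if and only if the KL divergence of the reported distribution from the prior is $o(n)$. Consequently, tempering never destroys consistency, and a simple data-driven power always achieves it. In nonparametric regression with heteroskedastic Gaussian noise, the critical power is the ratio of the average to the largest noise variance.

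## 1 Introduction

An α-posterior multiplies the prior by the likelihood raised to a power $\alpha$. Avella Medina, Montiel Olea, Rush and Velez (2022) asked whether these distributions, and their variational approximations, are more robust to misspecification than the usual posterior. They studied regular parametric models, where $\alpha$ changes only the limiting variance. They also pointed out that the more basic *first-order* question was open: no theory said what tempering contributes to concentration itself in a misspecified model.

This question matters in large models. There the usual posterior can converge to the wrong place even though the prior charges every KL neighborhood of the best approximation to the truth (Grünwald and Langford, 2007). For which models and data distributions does this happen? How much tempering prevents it? Does a variational approximation change the answer?

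We answer these questions using one object. Take a sequence of densities in the model whose α-th powers converge weakly, and call the α-th root of the limit an *α-limit*. If the densities oscillate, the α-limit lies outside the model, and it can fit the data better than every member of the model.

Our first result (Theorems 1 and 2) shows that α-limits describe exactly what a prior can do. A set of parameters loses its α-posterior mass under every prior with KL support if and only if all its α-limits fit strictly worse than the pseudo-true density. Otherwise, some such prior sends the mass of the set to one almost surely.

Our second result (Theorem 3) deduces that each pair of a model and a data distribution has a *critical power*. Below it, all priors with KL support are consistent, and so are their variational approximations under the corresponding support condition. Above it, one prior defeats both the α-posterior and its mean-field approximation.

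Our third result (Theorem 4) concerns a fixed prior and variational family. Consistency is equivalent to sublinear growth of an observable quantity, the KL divergence of the reported distribution from the prior. Lowering $\alpha$ therefore preserves consistency, and a consistent power can always be selected from the data.

### 1.1 Related Work

For correctly specified models, Schwartz (1965) showed that KL support gives weak consistency, and Barron et al. (1999) showed that it does not give Hellinger consistency. Walker et al. (2005) traced this failure to oscillating densities that track the data, and Bariletto et al. (2025) obtain consistency by excluding such sequences. Walker and Hjort (2001) and Zhang (2006) showed that any $\alpha<1$ repairs the failure.

For misspecified models, sufficient conditions for the usual posterior are given by Berk (1966), Kleijn and van der Vaart (2006), Shalizi (2009) and Ramamoorthi et al. (2015). For tempered and variational posteriors, see Bhattacharya et al. (2019), Alquier and Ridgway (2020), Yang et al. (2020) and Mildner (2026). Data-driven powers are studied by Grünwald (2012) and, in parametric models, by Ray et al. (2026).

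The closest positive theory rests on the *central condition* (van Erven et al., 2015; Grünwald and Mehta, 2020). It is sufficient but not necessary, and we recover its consistency guarantee in Corollary 1. The closest negative results are the classification example of Grünwald and Langford (2007), its quantification for two-part codes by Zhu and Srebro (2025), and the regression experiments of Grünwald and van Ommen (2017). The last paper attributes inconsistency to mixtures that predict better than any single density in the model. We identify which mixtures can cause it. To our knowledge, matching necessary and sufficient conditions for a general misspecified model were not available at any power.

Our tools are classical. The upper bound adapts Schwartz's half-space argument, and the use of weak topologies on product experiments goes back to Le Cam and Schwartz (1960). The passage from mixtures to single atoms is a random coding argument (Shannon, 1959). That a sublinear KL divergence prevents overfitting is a PAC-Bayesian principle (McAllester, 2003).

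### 1.2 Organization

Section 2 sets up the framework. Section 3 describes the first-order behavior of α-posteriors in terms of α-limits. Section 4 studies the critical power and the choice of $\alpha$. Section 5 treats nonparametric regression, and Section 6 concludes. All proofs are in the appendices.

## 2 Notation and General Framework

### 2.1 Notation and Definitions

The observations $X_1,X_2,\dots$ are i.i.d. with law $P$ on a space with a countably generated σ-field. The law $P$ has density $p_0$ with respect to a σ-finite measure, and $\mathbb E$ denotes expectation under $P$. We write $\mathcal K(q\,\|\,\pi)$ for the KL divergence. "Eventually" means almost surely for all sufficiently large $n$.

### 2.2 Statistical Model

The model $\{f_\theta:\theta\in\Theta\}$ is a jointly measurable family of densities. The parameter space is any measurable space in which points are measurable. Let $K(\theta)\equiv\mathbb E\log(p_0/f_\theta)$. The following assumption is maintained throughout.

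**Assumption 1.** *The function $K$ attains a finite minimum $K^*$ at some $\theta^*$, and there is a sequence $\theta_k$ with $K^*<K(\theta_k)\to K^*$.*

The second part is used only to settle a boundary case in Theorem 2. We measure distance from the pseudo-true density by
$$
d(\theta)\equiv\mathbb E\min\{1,|\log(f_\theta/f_{\theta^*})|\},\qquad B_\varepsilon\equiv\{\theta:d(\theta)\ge\varepsilon\}.
$$
Thus $d(\theta_k)\to0$ means that $f_{\theta_k}\to f_{\theta^*}$ in $P$-probability. Under correct specification this is Hellinger convergence. Data-dependent distributions $q_n$ on $\Theta$ are *consistent* if $q_n(B_\varepsilon)\to0$ in probability for every $\varepsilon>0$.

Let $\bar\alpha$ be the supremum of all $\beta>0$ for which some function $h>0$ satisfies
$$
\mathbb E|\log(h/p_0)|<\infty,\qquad \sup_{\theta}\mathbb E(f_\theta/h)^\beta<\infty. \tag{1}
$$
Our results cover all $0<\alpha<\bar\alpha$. Taking $h=p_0$ shows that $\bar\alpha\ge1$ in every model. If the model has an envelope $h\ge f_\theta$ with $\mathbb E|\log(h/p_0)|<\infty$, then $\bar\alpha=\infty$.

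### 2.3 α-Posteriors and Their Variational Approximations

Let $S_n(\theta)\equiv\sum_{i\le n}\log(f_\theta/f_{\theta^*})(X_i)$. For a prior $\pi$, define
$$
\pi_{n,\alpha}(B)\equiv\frac{\int_Be^{\alpha S_n}d\pi}{\int_\Theta e^{\alpha S_n}d\pi},\qquad 
\Phi_{n,\alpha}(B)\equiv\frac1{\alpha n}\log\int_Be^{\alpha S_n}d\pi .
$$
Given a family $\mathcal Q$ of distributions on $\Theta$, the variational approximation $\tilde\pi_{n,\alpha}$ minimizes $\mathcal K(q\,\|\,\pi_{n,\alpha})$ over $\mathcal Q$. Equivalently, it maximizes
$$
\mathcal L_{n,\alpha}(q)\equiv\int S_n\,dq-\frac1\alpha\mathcal K(q\,\|\,\pi) \tag{2}
$$
over those $q\in\mathcal Q$ with $\mathcal K(q\,\|\,\pi)<\infty$. Statements about $\tilde\pi_{n,\alpha}$ presume a measurable choice of maximizer.

If $\mathcal Q$ contains all distributions, then $\tilde\pi_{n,\alpha}=\pi_{n,\alpha}$. If $\Theta$ is a product space, the mean-field family consists of all product measures, and in particular contains the point masses.

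We say that $(\pi,\mathcal Q)$ has *KL support* if for every $\delta>0$ some $q\in\mathcal Q$ satisfies
$$
\mathcal K(q\,\|\,\pi)<\infty,\qquad\int K\,dq<K^*+\delta. \tag{3}
$$
For unrestricted $\mathcal Q$, this is the usual condition that $\pi\{K<K^*+\delta\}>0$ for all $\delta>0$. We then say that $\pi$ has KL support.

## 3 First-Order Theory for α-Posteriors and Their Variational Approximations

### 3.1 The Relaxed Divergence

Given $\alpha<\bar\alpha$, fix $\beta>\alpha$ and $h$ satisfying (1). A function $g\ge0$ is the **α-limit** of a sequence $(\theta_k)$ if
$$
\mathbb E\big[\varphi\,(f_{\theta_k}/h)^\alpha\big]\to\mathbb E\big[\varphi\,(g/h)^\alpha\big]\quad\text{for every bounded measurable }\varphi .
$$
The *relaxed divergence* of a set $B\subseteq\Theta$ is
$$
K_\alpha(B)\equiv\inf\big\{\mathbb E\log(p_0/g):\ g\text{ is the α-limit of a sequence in }B\big\}, \tag{4}
$$
with $K_\alpha(\emptyset)=\infty$. Constant sequences show that $K_\alpha(B)\le\inf_BK$. We also write $G_\alpha(B)\equiv K^*-K_\alpha(B)$ for the gain in fit over the pseudo-true density.

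**Theorem 1.** *Let $\alpha<\bar\alpha$, and let $B$ be nonempty and measurable. The infimum in (4) is attained and is greater than $-\infty$. Moreover:*

*(i) For every prior, $\limsup_n\Phi_{n,\alpha}(B)\le G_\alpha(B)$ almost surely.*

*(ii) If $K_\alpha(B)<\infty$, there is a discrete prior $\nu$ on $B$ such that, almost surely,*
$$
\lim_n\frac1{\alpha n}\log\int e^{\alpha S_n}d\nu=\lim_n\frac1{\alpha n}\log\sup_\theta\nu\{\theta\}e^{\alpha S_n(\theta)}=G_\alpha(B).
$$

In particular, $K_\alpha(B)$ does not depend on the choice of $h$ and $\beta$.

The theorem singles out the weak closure of the model, which can be much smaller than its closed convex hull. A mixture of two distinct densities gives no lasting advantage, because the data soon select one component. A weakly convergent sequence behaves differently. Its $n$-fold products also converge weakly, so by Mazur's lemma a mixture of its members imitates the limit on the whole sample. Doing this for every $n$ costs only polynomially small prior mass.

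### 3.2 Which Sets Can Carry the Posterior?

**Theorem 2.** *Let $\alpha<\bar\alpha$ and let $B$ be measurable.*

*(i) If $K_\alpha(B)>K^*$, then for every prior with KL support,*
$$
\limsup_n\frac1{\alpha n}\log\pi_{n,\alpha}(B)\le K^*-K_\alpha(B)<0\quad\text{almost surely.}
$$

*(ii) If $K_\alpha(B)\le K^*$, there is a discrete prior with KL support for which $\pi_{n,\alpha}(B)\to1$ almost surely. For the same prior, $\tilde\pi_{n,\alpha}(B)\to1$ almost surely for every family $\mathcal Q$ that contains the point masses.*

The prior in (ii) does not depend on $n$, and the failure occurs along the entire sequence of sample sizes.

## 4 Misspecification Robustness Analysis

### 4.1 The Critical Power

Call $\alpha<\bar\alpha$ *safe* if $\pi_{n,\alpha}$ is consistent for every prior with KL support.

**Theorem 3.** *For $\alpha<\bar\alpha$, the following are equivalent.*

*(a) The power $\alpha$ is safe.*

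*(b) Every sequence $(\theta_k)$ whose α-limit $g$ satisfies $\mathbb E\log(p_0/g)\le K^*$ has $f_{\theta_k}\to f_{\theta^*}$ in $P$-probability.*

*(c) For every pair $(\pi,\mathcal Q)$ with KL support and every $\varepsilon>0$, $\tilde\pi_{n,\alpha}(B_\varepsilon)\to0$ almost surely.*

*(d) For some family $\mathcal Q$ containing the point masses, $\tilde\pi_{n,\alpha}$ is consistent for every discrete prior with KL support.*

*If $\alpha$ is safe, so is every smaller positive power.*

The *critical power* $\alpha_c$ is the supremum of the safe powers, and is zero if there are none. It depends only on the model and on $P$. By (c) and (d), mean-field approximations have exactly the same safe powers as α-posteriors.

**Corollary 1.**

*(i) If every sequence of model densities has a subsequence that converges in $P$-probability, then $K_\alpha$ does not depend on $\alpha$. Either all powers below $\bar\alpha$ are safe or none is.*

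*(ii) If the central condition $\sup_\theta\mathbb E(f_\theta/f_{\theta^*})^\eta\le1$ holds, every $\alpha<\eta$ is safe.*

*(iii) If the model is correctly specified and $\bar\alpha>1$, the usual posterior is safe if and only if every sequence with 1-limit $p_0$ converges to $p_0$ in probability.*

Part (i) explains why $\alpha$ has no first-order effect in regular parametric models. In the omitted variables regression of Avella Medina et al. (2022), the only α-limits are the model densities and zero, so every power is safe. A first-order benefit of tempering requires densities that can oscillate.

### 4.2 A Given Prior and the Choice of α

The critical power depends on the unknown $P$, and a particular prior may be consistent above it. To treat a given prior, we need the pseudo-true density to be well separated.

**Assumption 2.** *For every $\varepsilon>0$ there is $M<\infty$ such that $\inf_{\theta\in B_\varepsilon}\mathbb E\min\{\log(p_0/f_\theta),M\}>K^*$.*

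This is the familiar condition $\inf_{B_\varepsilon}K>K^*$, except that the separation may not come from events of vanishing probability. By Lemma 2(iv), it is necessary for any power to be safe.

Define the *information gain* $D_n(\alpha)\equiv\mathcal K(\tilde\pi_{n,\alpha}\,\|\,\pi)$. It can be computed without knowing $P$ or $\theta^*$.

**Theorem 4.** *Let Assumption 2 hold and let $(\pi,\mathcal Q)$ have KL support. Fix $a_0<\bar\alpha$. Let $\alpha_n\in(0,a_0]$ be possibly data-dependent, with $n\alpha_n\to\infty$ in probability.*

*(i) The sequence $\tilde\pi_{n,\alpha_n}$ is consistent if and only if $D_n(\alpha_n)/n\to0$ in probability.*

*(ii) If $\tilde\pi_{n,a_0}$ is consistent, so is $\tilde\pi_{n,\alpha_n}$.*

*(iii) If $\alpha_n\to0$ in probability, then $\tilde\pi_{n,\alpha_n}$ is consistent.*

*(iv) Let $c_n\to\infty$ and $c_n/n\to0$. Let $\hat\alpha_n$ be the largest of $a_0,a_0/2,a_0/4,\dots$ whose information gain is at most $c_n$. Then $\hat\alpha_n$ eventually exists, and $\tilde\pi_{n,\hat\alpha_n}$ is consistent.*

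When $\bar\alpha>1$ we may take $a_0=1$. Part (ii) then says that, for every prior and variational family, tempering succeeds whenever untempered inference does. Theorem 3 says precisely when untempered inference can fail.

The rule in (iv) needs no knowledge of the misspecification. With $a_0=1$ and $c_n=n/\log n$, it reports the usual posterior unless its information gain exceeds $n/\log n$.

The ordering in (ii) needs an identified pseudo-true density. Appendix B.3 gives a model with many KL minimizers in which the usual posterior concentrates on the minimizers, while the $1/2$-posterior concentrates on densities with $K=K^*+1/2$.

## 5 Illustrative Example

### 5.1 True and Misspecified Model

Let $X=(W,Y)$, where $W$ is uniform on $[0,1]$ and
$$
Y=m_0(W)+\xi,\qquad\mathbb E[\xi\mid W]=0,\qquad\mathbb E\xi^2<\infty .
$$
The error has a conditional density, and we assume $K^*<\infty$. Omitted variables, for example, can make the error heteroskedastic or non-Gaussian.

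The statistician posits $Y\mid W\sim\mathcal N(m(W),\sigma^2)$ with $m\in\mathcal M$. We assume that $\mathcal M$ contains $m_0+t$ for every real $t$, and that every measurable function is a limit in probability of elements of $\mathcal M$. Step functions and polynomials are dense in this sense. Below, $\sigma$ is bounded away from zero, so the densities are uniformly bounded and $\bar\alpha=\infty$.

### 5.2 The Safe Powers

**Proposition 1.**

*(i) Let $\sigma$ be fixed. Let $\varsigma^2\in(0,\infty]$ be the smallest constant such that $\mathbb E[e^{\lambda\xi}\mid W]\le e^{\varsigma^2\lambda^2/2}$ almost surely for all real $\lambda$. Then $\alpha$ is safe if and only if $\alpha\le\sigma^2/\varsigma^2$.*

*(ii) Let $\sigma\in[\sigma_-,\sigma_+]\subset(0,\infty)$ be a parameter. Suppose that $\xi\mid W\sim\mathcal N(0,s^2(W))$ and that $\bar s^2\equiv\mathbb Es^2(W)\in(\sigma_-^2,\sigma_+^2)$. Then $\alpha$ is safe if and only if*
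$$
\alpha<1\quad\text{and}\quad\alpha\le\frac{\bar s^2}{\operatorname{ess\,sup}s^2(W)} .
$$

Related variance ratios appear as sufficient conditions in de Heide et al. (2020). Here they are also necessary. By (i), no fixed power is safe unless the errors are conditionally sub-Gaussian. By (ii), the usual posterior is never safe when the variance is unknown.

### 5.3 A Standard Prior Attains the Critical Power

The failure does not require an exotic prior. In the setting of (ii), let $m_0=0$. Let $s(w)$ equal $s_1$ on the left half of $[0,1]$ and $s_2$ on the right half, with $s_1>s_2>\sigma_-$.

Consider the following random histogram prior. The number $k$ of equal bins is even and has probability proportional to $k^{-2}$. The heights are independent centered normals, with variance $\tau_1^2$ on the left half and $\tau_2^2$ on the right half. Independently of $k$, the vector $(\sigma,\tau_1,\tau_2)$ has a positive density on $[\sigma_-,\sigma_+]\times(0,\infty)^2$.

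**Proposition 2.** *For this prior, $\pi_{n,\alpha}$ is consistent if and only if*
$$
\alpha\le\alpha_c=\frac{s_1^2+s_2^2}{2s_1^2}.
$$
*For $\alpha_c<\alpha<1$, the α-posterior of $\sigma^2$ concentrates almost surely at $\alpha s_2^2/(2\alpha-1)$, which is smaller than the pseudo-true value $\bar s^2$.*

Above the critical power, $\alpha$ thus changes the location of the posterior, even for a one-dimensional parameter.

## 6 Concluding Remarks and Discussion

The first-order benefit of tempering has an exact description. A prior can enlarge the model to include its α-limits. These are power means of the values between which the densities oscillate, so lowering $\alpha$ makes them fit less well. The critical power is the point at which they stop competing with the pseudo-true density.

Three limitations remain. First, we characterize consistency and do not determine contraction rates. Second, powers $\alpha\ge1$ require (1) with $\beta>\alpha$, which excludes some models with unbounded densities. Third, our negative result for variational approximations is a worst case over priors and uses families that contain the point masses. For a particular prior, a variational approximation can outperform the exact posterior (Zhang and Gao, 2020). Theorem 4(i) shows that it is consistent exactly when it keeps the information gain sublinear.

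## Appendix A. Proofs of Main Results

### A.1 Proof of Theorem 1

Put $s=\beta/\alpha>1$, $v_\theta=(f_\theta/h)^\alpha$ and $L_n(\theta)=\prod_{i\le n}v_\theta(X_i)$. The set $\{v_\theta:\theta\in B\}$ is bounded in the separable reflexive space $L^s(P)$. Its weak closure $C$ is therefore weakly compact and metrizable, and consists exactly of the functions $(g/h)^\alpha$ with $g$ as in (4).

Let $\Lambda=\sup_{v\in C}\mathbb E\log v$, which is less than $+\infty$ by Jensen's inequality. Then
$$
\alpha G_\alpha(B)=\Lambda-\mathbb E\log v_{\theta^*},\qquad e^{\alpha S_n(\theta)}=L_n(\theta)/L_n(\theta^*).
$$
Since $\log v_{\theta^*}$ is integrable, the strong law reduces (i) and (ii) to the corresponding statements about $n^{-1}\log L_n$, with $\Lambda$ in place of $G_\alpha(B)$.

**Step 1: Half-spaces.** Let $v\in C$ and $\lambda>\mathbb E\log v$. By monotone convergence, there is $\eta>0$ with $\mathbb E\log(v+\eta)<\lambda$. The set
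$$
U_v=\big\{w\in C:\ \mathbb E[w/(v+\eta)]<1\big\}
$$
is a weak neighborhood of $v$ in $C$. For $w\in U_v$, Jensen's inequality gives
$$
\mathbb E\log w\le\mathbb E\log(v+\eta)+\log\mathbb E[w/(v+\eta)]<\lambda. \tag{5}
$$
Hence $v\mapsto\mathbb E\log v$ is weakly upper semicontinuous on $C$, and $\Lambda$ is attained.

**Step 2: Proof of (i).** Fix a real $\lambda>\Lambda$. Cover $C$ by finitely many sets $U_{v_j}$ from Step 1, with constants $\eta_j$. The sets $B^{(j)}=\{\theta\in B:v_\theta\in U_{v_j}\}$ are measurable. By independence and Tonelli's theorem,
$$
\mathbb E\left[\frac{\int_{B^{(j)}}L_n\,d\pi}{\prod_{i\le n}(v_j+\eta_j)(X_i)}\right]\le1 .
$$
By Markov's inequality and the Borel-Cantelli lemma, each ratio is eventually at most $n^2$. The strong law then gives $\limsup n^{-1}\log\int_BL_n\,d\pi\le\lambda$. Let $\lambda\downarrow\Lambda$.

**Step 3: A mixture attaining the bound.** Suppose that $\Lambda>-\infty$, and let $v\in C$ attain it. Then $v>0$ almost surely. Choose $\theta_k\in B$ with $v_{\theta_k}\to v$ weakly.

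Fix $n$. The products $v_{\theta_k}^{\otimes n}$ are bounded in $L^s(P^n)$, and their integrals over each measurable rectangle converge to that of $v^{\otimes n}$. Indicators of rectangles span a dense subspace of the dual of $L^s(P^n)$. Hence $v_{\theta_k}^{\otimes n}\to v^{\otimes n}$ weakly.

By Mazur's lemma, finite convex combinations of these products converge to $v^{\otimes n}$ in norm, and therefore in probability. So there is a finitely supported probability $\nu_n$ on $B$ with
$$
P^n\Big(\int L_n\,d\nu_n<\tfrac12\prod_{i\le n}v(X_i)\Big)\le n^{-2}.
$$
Set $\nu_0=\sum_{n\ge1}\nu_n/(n(n+1))$ and $m_n=\int L_n\,d\nu_0$. The Borel-Cantelli lemma, the strong law and Step 2 give $n^{-1}\log m_n\to\Lambda$ almost surely.

**Step 4: Single atoms attaining the bound.** By Step 3, (1) and Markov's inequality, there is a constant $c>0$ such that eventually
$$
m_n\ge e^{-cn},\qquad\int L_n^s\,d\nu_0\le e^{cn}.
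$$
Let $T_n=e^{3cn/(s-1)}$. Then eventually
$$
\int_{T_n}^\infty\nu_0(L_n>t)\,dt\le T_n^{1-s}\int L_n^s\,d\nu_0\le m_n/4 .
$$
Since $m_n=\int_0^\infty\nu_0(L_n>t)\,dt$, the interval $[m_n/4,T_n]$ contributes at least $m_n/2$. Also $\log(4T_n/m_n)=O(n)$. So eventually there is $t_n$ in this interval for which $b_n\equiv\nu_0(L_n>t_n)$ satisfies
$$
t_nb_n\ge m_n/n^2,\qquad\text{and hence}\qquad\log(1/b_n)=O(n).
$$

Draw $\vartheta_1,\vartheta_2,\dots$ i.i.d. from $\nu_0$, independently of the data. Let $\nu=\sum_jw_j\delta_{\vartheta_j}$, with $w_j$ proportional to $1/(j\log^2(j+1))$. Given the data, the first index $J_n$ with $L_n(\vartheta_{J_n})>t_n$ has mean $1/b_n$. Thus eventually $J_n\le n^2/b_n$, which gives $w_{J_n}\ge b_n/n^5$ and
$$
\sup_\theta\nu\{\theta\}L_n(\theta)\ge w_{J_n}t_n\ge m_n/n^7 .
$$
By Fubini's theorem, we can fix a realization of $(\vartheta_j)$ for which this holds eventually. Together with Step 2 applied to $\nu$, this proves (ii). ∎

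### A.2 Proof of Theorem 2

**(i)** Lemma 1(ii), with $\mathcal Q$ unrestricted, gives $\liminf\Phi_{n,\alpha}(\Theta)\ge0$ almost surely. Combine this with Theorem 1(i).

**(ii)** Let $G=G_\alpha(B)\ge0$, and take $\nu$ from Theorem 1(ii). There are constants $\delta_n\to0$, with $\delta_n\ge n^{-1/2}$, such that both sequences in Theorem 1(ii) are eventually within $\delta_n$ of $G$. Indeed, if $Y_n\to0$ almost surely, choose increasing $n_j$ with $\Pr(\sup_{n\ge n_j}|Y_n|>1/j)\le2^{-j}$, and put $\delta_n=\max\{1/j,n^{-1/2}\}$ for $n_j\le n<n_{j+1}$.

Let $\theta_k$ be the sequence in Assumption 1, with all $K(\theta_k)$ finite. Since $S_n(\theta_k)/n\to K^*-K(\theta_k)<0$, the variables
$$
Z_k=\sup_n\exp\{\alpha S_n(\theta_k)+\alpha n\sqrt{\delta_n}\}
$$
are almost surely finite. Choose $0<\omega_k\le2^{-k}$ with $\Pr(\omega_kZ_k>2^{-k})\le2^{-k}$, and let $\pi_0$ be proportional to $\sum_k\omega_k\delta_{\theta_k}$. Then $\sum_k\omega_kZ_k<\infty$ almost surely, so
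$$
\int e^{\alpha S_n}d\pi_0=O\big(e^{-\alpha n\sqrt{\delta_n}}\big)\quad\text{almost surely.}
$$

The prior $\pi=(\nu+\pi_0)/2$ is discrete and has KL support. Since $\nu$ is carried by $B$, eventually
$$
\Phi_{n,\alpha}(B)\le G+\delta_n,\qquad\Phi_{n,\alpha}(B^c)\le-\sqrt{\delta_n}+O(1/n).
$$
If $\mathcal Q$ contains the point masses, comparison with them gives
$$
\mathcal L_{n,\alpha}(\tilde\pi_{n,\alpha})/n\ge G-\delta_n-O(1/n).
$$
Write $x_n=\tilde\pi_{n,\alpha}(B^c)$. Lemma 1(i) yields
$$
G-\delta_n\le(1-x_n)(G+\delta_n)-x_n\sqrt{\delta_n}+O(1/n).
$$
As $G\ge0$, it follows that $x_n\le2\sqrt{\delta_n}+o(1)\to0$. The α-posterior is the case of unrestricted $\mathcal Q$. ∎

### A.3 Proofs of Theorem 3 and Corollary 1

The infimum in (4) is attained, and a sequence with $d(\theta_k)\not\to0$ has a subsequence in some $B_\varepsilon$. Hence (b) is equivalent to
$$
G_\alpha(B_\varepsilon)<0\quad\text{for every }\varepsilon>0. \tag{6}
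$$
If (6) fails, Theorem 2(ii) contradicts both (a) and (d). Also, (c) implies (a) and (d) by taking $\mathcal Q$ unrestricted.

Suppose that (6) holds. Lemma 2(ii) and (iii) give $G_\alpha(\Theta)\le0$. Fix $\varepsilon$ and choose $c>0$ with $G_\alpha(B_\varepsilon)<-c$. By Theorem 1(i) and Lemma 1, for every $\delta>0$ we eventually have
$$
-2\delta\le\mathcal L_{n,\alpha}(\tilde\pi_{n,\alpha})/n\le-c\,\tilde\pi_{n,\alpha}(B_\varepsilon)+\delta .
$$
This proves (c). The final assertion follows from (6) and Lemma 2(i). ∎

**Proof of Corollary 1.** (i) By (1), convergence of $f_{\theta_k}$ in probability implies convergence of $(f_{\theta_k}/h)^\alpha$ in $L^1(P)$. So the α-limits of sequences in $B$ are exactly the limits in probability of such sequences, whatever $\alpha$ is.

(ii) Take $h=f_{\theta^*}$ and $R_k=f_{\theta_k}/f_{\theta^*}$. Suppose that $R_k^\alpha\to v$ weakly with $\mathbb E\log v\ge0$. Since $\mathbb Ev\le1$, Jensen's inequality forces $v=1$, and so $\mathbb ER_k^\alpha\to1$. With $r=\alpha/\eta$, the nonnegative variable $rR_k^\eta+1-r-R_k^\alpha$ therefore has mean tending to zero. Strict concavity of $t\mapsto t^r$ gives $R_k\to1$ in probability, which is (b).

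(iii) Taking $\varphi=\min\{h/p_0,M\}$ and letting $M\to\infty$ shows that every 1-limit satisfies $\mathbb E[g/p_0]\le1$. Hence $\mathbb E\log(p_0/g)\le0$ holds only for $g=p_0$. Apply (b). ∎

### A.4 Proof of Theorem 4

Write $q_n=\tilde\pi_{n,\alpha_n}$, $D_n=D_n(\alpha_n)$ and $A_n=\int S_n\,dq_n$. Since $n\alpha_n\to\infty$, Lemma 1(ii) gives
$$
A_n-D_n/\alpha_n\ge-o_P(n). \tag{7}
$$
For any fixed $b<\bar\alpha$, Lemma 1(i) gives
$$
\frac{A_n}n-\frac{D_n}{bn}\le q_n(B_\varepsilon)\Phi_{n,b}(B_\varepsilon)+q_n(B_\varepsilon^c)\Phi_{n,b}(B_\varepsilon^c)+\frac{\log2}{bn}. \tag{8}
$$

**(i), sufficiency.** Suppose that $D_n=o_P(n)$, and fix $\varepsilon$. By Lemma 2(i) and (iv), there is $c>0$ with $G_b(B_\varepsilon)<-c$ for all small $b$.

Given $\eta>0$, use Lemma 2(iii) to choose $\varepsilon'$ with $G_{1/2}(B_{\varepsilon'}^c)<\eta$. For small $b\le1/2$ we also have $G_b(B_{\varepsilon'})<0$, and hence $G_b(\Theta)<\eta$. For such $b$, (7), (8) and Theorem 1(i) give
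$$
c\,q_n(B_\varepsilon)\le\eta+o_P(1).
$$
The constant $c$ does not depend on $\eta$, so $q_n$ is consistent.

**(i), necessity.** Suppose that $q_n$ is consistent, and fix $b\in(a_0,\bar\alpha)$. Given $\eta>0$, choose $\varepsilon$ with $G_b(B_\varepsilon^c)<\eta$. Since $G_b(\Theta)<\infty$, the right side of (8) is at most $\eta+o_P(1)$. Combining this with (7),
$$
\Big(\frac1{a_0}-\frac1b\Big)\frac{D_n}n\le\eta+o_P(1).
$$
As $\eta$ is arbitrary, $D_n=o_P(n)$.

**(ii)** For $a<a'$, add the inequalities expressing the optimality of $\tilde\pi_{n,a}$ and of $\tilde\pi_{n,a'}$ in (2). The result is
$$
(1/a-1/a')\big(D_n(a')-D_n(a)\big)\ge0 .
$$
So $D_n(\alpha_n)\le D_n(a_0)$, and (i) applies.

**(iii) and (iv)** Fix $b\in(a_0,\bar\alpha)$. By Theorem 1(i) and Lemma 1(i), there is a constant $C_1$ such that eventually $\mathcal L_{n,b}(q)\le C_1n$ for all $q$. Apply this to $q=\tilde\pi_{n,a}$ and subtract the bound of Lemma 1(ii) with $\delta=1$. This gives a constant $C_2$ such that eventually
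$$
D_n(a)\le C_2(1+an)\quad\text{for all }a\in(0,a_0]. \tag{9}
$$
Part (iii) follows from (9) and (i). By (9), $\hat\alpha_n$ eventually exists and
$$
n\hat\alpha_n\ge\min\{na_0,\ (c_n-C_2)/(2C_2)\}\to\infty .
$$
Since $D_n(\hat\alpha_n)\le c_n=o(n)$, part (iv) also follows from (i). ∎

## Appendix B. Technical Work for the Examples

### B.1 Proof of Proposition 1

We use three standard facts about Young measures (Ball, 1989; Valadier, 1990).

- Every sequence of measurable functions $t_k:[0,1]\to\mathbb R$ has a subsequence and a sub-probability kernel $\kappa$ such that $\int\psi(w,t_k(w))\,dw\to\iint\psi(w,t)\,\kappa(w,dt)\,dw$ for all $\psi\in L^1([0,1];C_0(\mathbb R))$.
- Every probability kernel arises in this way.
- If $\kappa(w,\cdot)=\delta_0$ almost everywhere, the subsequence converges to zero in measure.

Apply these to $t_k=m_k-m_0$, with $h$ constant, along a subsequence on which $\sigma_k\to\sigma$. For bounded $\varphi$, use the test function
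$$
\psi(w,t)=\mathbb E\big[\varphi(X)e^{-\alpha(\xi-t)^2/(2\sigma^2)}\mid W=w\big].
$$
It follows that every α-limit has the form
$$
g^\alpha=(2\pi\sigma^2)^{-\alpha/2}\int e^{-\alpha(\xi-t)^2/(2\sigma^2)}\,\kappa(W,dt). \tag{10}
$$
Since $\mathcal M$ is dense in probability, every probability kernel occurs in (10).

**(i)** Put
$$
V=(g/f_{\theta^*})^\alpha=\int e^{\alpha(t\xi-t^2/2)/\sigma^2}\,\kappa(W,dt).
$$
If $\alpha\le\sigma^2/\varsigma^2$, then $\mathbb E[V\mid W]\le1$. So $\mathbb E\log V\ge0$ forces $V=1$ almost surely. As a function of $\xi$, $V$ is strictly convex unless $\kappa(W,\cdot)$ is carried by $\{0\}$. Since $\xi$ has a conditional density, $V=1$ forces $\kappa=\delta_0$. Theorem 3(b) follows.

If $\alpha>\sigma^2/\varsigma^2$, there are $\lambda\in\mathbb R$ and a set $E\subseteq[0,1]$ of positive measure such that $R=e^{\lambda\xi-\sigma^2\lambda^2/(2\alpha)}$ has conditional mean greater than one when $W\in E$. Take $\kappa=(1-\eta)\delta_0+\eta\delta_{\lambda\sigma^2/\alpha}$ on $E$, and $\kappa=\delta_0$ elsewhere. By monotone convergence,
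$$
\lim_{\eta\downarrow0}\eta^{-1}\mathbb E\log V=\mathbb E\big[(R-1)\mathbf 1\{W\in E\}\big]>0 .
$$
So some α-limit fits strictly better than $f_{\theta^*}$, and Theorem 3(b) fails.

**(ii)** Fix $\sigma$ and $w$, and put $r=\alpha s^2(w)/\sigma^2$. We claim that
$$
\min_\kappa\mathbb E\Big[-\log\int e^{-\alpha(\xi-t)^2/(2\sigma^2)}\kappa(dt)\ \Big|\ W=w\Big]=\frac{\chi(r)}2,\qquad
\chi(r)=\begin{cases}r,&r\le1,\\1+\log r,&r>1.\end{cases}
$$
For $r\le1$, the argument in (i) shows that $\delta_0$ is the unique minimizer. For $r>1$, the integral equals $\sqrt{2\pi\sigma^2/\alpha}$ times a sub-probability density in $\xi$. Nonnegativity of the KL divergence gives the lower bound, and $\kappa=\mathcal N(0,s^2(w)-\sigma^2/\alpha)$ attains it.

Thus the smallest value of $\mathbb E\log(p_0/g)-K^*$ among α-limits with scale $\sigma$ is $J(\sigma)/2$, where
$$
J(\sigma)=\log\frac{\sigma^2}{\bar s^2}+\frac1\alpha\mathbb E\,\chi\Big(\frac{\alpha s^2(W)}{\sigma^2}\Big)-1,\qquad
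\frac{dJ}{d\log\sigma^2}=1-\frac1\alpha\mathbb E\min\Big\{1,\frac{\alpha s^2(W)}{\sigma^2}\Big\}. \tag{11}
$$
There are three cases.

If $\alpha>\bar s^2/\operatorname{ess\,sup}s^2$, then $J(\bar s)<0$, because $\chi(r)<r$ for $r>1$. So $\alpha$ is not safe.

If $\alpha=1$ and $s$ is constant, then $J(\sigma)=0$ for every $\sigma<\bar s$. A sequence with such a fixed scale cannot converge to $f_{\theta^*}$ in probability, so $\alpha$ is not safe.

Otherwise, $\alpha<1$ and $\alpha s^2(W)\le\bar s^2$ almost surely. The derivative in (11) is nondecreasing and vanishes at $\bar s$. It is strictly increasing there, since $\alpha s^2(W)/\bar s^2\in(0,1)$ with positive probability. So $\bar s$ is the unique minimizer of $J$, with $J(\bar s)=0$, and the only optimal kernel at $\bar s$ is $\delta_0$. Theorem 3(b) holds. ∎

### B.2 Proof of Proposition 2

The prior has KL support through its component with $k=2$. Proposition 1(ii) gives consistency for $\alpha\le\alpha_c$.

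For $k=2n^4$, two of $W_1,\dots,W_n$ share a bin with probability at most $n^{-2}$. So they eventually occupy distinct bins. Integrating out the heights then turns $\prod_if_\theta^\alpha(X_i)$ into $\prod_ig^\alpha_{\sigma,\tau}(X_i)$, where $g_{\sigma,\tau}$ is (10) with kernel $\mathcal N(0,\tau_j^2)$ on the $j$-th half. This value of $k$ has prior mass of order $n^{-8}$.

The function $\mathbb E\log(p_0/g_{\sigma,\tau})$ is continuous in $(\sigma,\tau)$, and by Appendix B.1 its infimum is $K_\alpha(\Theta)$. Restrict the integral over $(\sigma,\tau)$ to a small neighborhood of a near-minimizer, and apply Jensen's inequality and the strong law. This gives
$$
\liminf_n\Phi_{n,\alpha}(\Theta)\ge G_\alpha(\Theta)\quad\text{almost surely.}
$$
By Theorem 1(i), every set $B$ with $G_\alpha(B)<G_\alpha(\Theta)$ therefore loses its mass.

If $\alpha>\alpha_c$, then $G_\alpha(\Theta)>0$. By Lemma 2(iii), $B_\varepsilon^c$ loses its mass for small $\varepsilon$, which proves inconsistency.

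If also $\alpha<1$, the derivative in (11) has the unique zero $\sigma_\alpha^2=\alpha s_2^2/(2\alpha-1)\in(s_2^2,\bar s^2)$. Hence each set $\{|\sigma^2-\sigma_\alpha^2|\ge\varepsilon\}$ loses its mass. ∎

### B.3 Tempering Can Hurt without Identification

Let $W$ be uniform on $[0,1]$ and let $Y$ be an independent fair sign. Let $\zeta$ be a $\pm1$-valued step function on an even number $k$ of equal bins. The model contains two kinds of densities on $[0,1]\times\{-1,0,1\}$. For $y=\pm1$ they equal
$$
\exp\{4\zeta(w)y-9\}\qquad\text{and}\qquad\exp\big\{8\zeta(w)y\,\mathbf 1\{w<1/2\}-19/2\big\},
$$
and the remaining mass is placed on $y=0$. Every density of the first kind has $K=K^*$, and every density of the second kind has $K=K^*+1/2$. The prior chooses the kind and the signs by fair coins, and chooses $k$ with probability proportional to $k^{-2}$.

The integrated α-likelihoods of the two kinds have the almost sure exponential rates
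$$
\log\cosh4\alpha-9\alpha\qquad\text{and}\qquad\tfrac12\log\cosh8\alpha-\tfrac{19}2\alpha .
$$
The upper bounds follow from Markov's inequality conditionally on the $W_i$. The lower bounds follow from the component $k=2n^4$, as in Appendix B.2.

The second rate minus the first equals $\frac12\log(1+\tanh^24\alpha)-\alpha/2$. This is negative at $\alpha=1$ and positive at $\alpha=1/2$, which proves the claim made after Theorem 4.

## Appendix C. Technical Lemmas

**Lemma 1.**

*(i) If $\alpha<\bar\alpha$, $\mathcal K(q\,\|\,\pi)<\infty$ and $B$ is measurable, then, with the convention $0\cdot(-\infty)=0$,*
$$
\frac{\mathcal L_{n,\alpha}(q)}n\le q(B)\Phi_{n,\alpha}(B)+q(B^c)\Phi_{n,\alpha}(B^c)+\frac{\log2}{\alpha n}.
$$

*(ii) If $(\pi,\mathcal Q)$ has KL support, then for each $\delta>0$ there is a constant $C_\delta$ such that eventually*
$$
\mathcal L_{n,\alpha}(\tilde\pi_{n,\alpha})\ge-\delta n-C_\delta/\alpha\quad\text{for all }\alpha<\bar\alpha .
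$$

**Proof.** (i) Let $q_B$ denote $q$ conditioned on $B$. Then
$$
\mathcal K(q\,\|\,\pi)\ge q(B)\mathcal K(q_B\,\|\,\pi)+q(B^c)\mathcal K(q_{B^c}\,\|\,\pi)-\log2 .
$$
Jensen's inequality gives $\mathcal L_{n,\alpha}(q_B)\le n\Phi_{n,\alpha}(B)$, and likewise for $B^c$.

(ii) Take $q$ from (3) and put $C_\delta=\mathcal K(q\,\|\,\pi)$. We have $\mathbb E\log^+(f_\theta/f_{\theta^*})\le1+\mathbb E\log^+(p_0/f_{\theta^*})$ for all $\theta$. So $\int\log(f_\theta/f_{\theta^*})\,dq$ is integrable, and its mean exceeds $-\delta$. By the strong law, eventually $\int S_n\,dq\ge-\delta n$. Compare $\tilde\pi_{n,\alpha}$ with $q$ in (2). ∎

**Lemma 2.** *For measurable sets and powers below $\bar\alpha$:*

*(i) $G_\alpha(B)$ is nondecreasing in $\alpha$.*

*(ii) $G_\alpha(B\cup B')=\max\{G_\alpha(B),G_\alpha(B')\}$.*

*(iii) $G_\alpha(B_\varepsilon^c)\downarrow0$ as $\varepsilon\downarrow0$.*

*(iv) Assumption 2 holds if and only if for every $\varepsilon>0$ there is $\alpha>0$ with $G_\alpha(B_\varepsilon)<0$.*

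**Proof.** (i) Let $\alpha<\alpha'$. We may assume that $G_\alpha(B)>-\infty$. For the prior $\nu$ of Theorem 1(ii) at the power $\alpha$, Jensen's inequality gives $\Phi_{n,\alpha}(B)\le\Phi_{n,\alpha'}(B)$. Let $n\to\infty$ and use Theorem 1(i) at $\alpha'$.

(ii) A sequence in $B\cup B'$ has a subsequence in one of the two sets, with the same α-limit.

(iii) Since $\theta^*\in B_\varepsilon^c$, we have $G_\alpha(B_\varepsilon^c)\ge0$. Use the notation of Appendix A.1 and fix $\eta>0$. By (1), $d(\theta)\to0$ implies $v_\theta\to v_{\theta^*}$ in $L^1(P)$. So for small $\varepsilon$,
$$
\mathbb E[v_\theta/(v_{\theta^*}+\eta)]\le1\quad\text{for all }\theta\in B_\varepsilon^c .
$$
This inequality passes to weak limits. As in (5), it gives
$$
\alpha G_\alpha(B_\varepsilon^c)\le\mathbb E\log(v_{\theta^*}+\eta)-\mathbb E\log v_{\theta^*},
$$
and the right side tends to zero with $\eta$.

(iv) By (i), it suffices to consider $\alpha\le1/2$, and we take $h=p_0$. Put $T_{\theta,M}=\min\{\log(p_0/f_\theta),M\}$ for $M>0$.

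Suppose that $\mathbb ET_{\theta,M}\ge K^*+c$ on $B_\varepsilon$, with $c>0$. Taylor's theorem and the bound $\mathbb E[f_\theta/p_0]\le1$ give
$$
\mathbb Ev_\theta\le\mathbb Ee^{-\alpha T_{\theta,M}}\le1-\alpha\mathbb ET_{\theta,M}+\frac{\alpha^2}2\mathbb E\big[T_{\theta,M}^2\max\{1,e^{-T_{\theta,M}/2}\}\big]\le1-\alpha(K^*+c)+C_M\alpha^2 ,
$$
where $C_M$ depends only on $M$. Every weak limit $v$ obeys the same bound, and $\mathbb E\log v\le\mathbb Ev-1$. Hence $K_\alpha(B_\varepsilon)\ge K^*+c-C_M\alpha$, which exceeds $K^*$ for small $\alpha$.

Conversely, suppose that Assumption 2 fails at $\varepsilon$. Choose $\theta_k\in B_\varepsilon$ with $\mathbb ET_{\theta_k,k}\le K^*+1/k$, and pass to a subsequence on which $v_{\theta_k}\to v$ weakly. For $\eta=e^{-\alpha M}$ and $k\ge M$,
$$
-\alpha\Big(K^*+\frac1k\Big)\le\mathbb E\log(v_{\theta_k}+\eta)\le\mathbb E\log(v+\eta)+\log\mathbb E\frac{v_{\theta_k}+\eta}{v+\eta}.
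$$
Letting $k\to\infty$ and then $M\to\infty$ gives $\mathbb E\log v\ge-\alpha K^*$. That is, $G_\alpha(B_\varepsilon)\ge0$. ∎
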